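# The Weighted Markov-Dubins Problem Among Moderate Obstacles Is NP-Hard for a Large Fixed Dextral Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article examines how far the solution of the weighted Markov-Dubins problem extends beyond the obstacle-free plane. Without obstacles, Kumar, Darbha, Manyam, and Casbeer reduced the problem to 21 candidate paths of at most five segments. For the unweighted problem, the classical candidate list is known to extend to a polynomial-time algorithm among *moderate* obstacles, which are disjoint convex sets with smooth boundaries made of line segments and unit arcs. It is shown that, unless P = NP, the weighted list has no such extension that covers all penalties. There is a large absolute constant $\mu_0$ such that, for unit turning radii, $\mu_L=0$, and any fixed $\mu_R\ge\mu_0$, the least-cost path problem among moderate obstacles is weakly NP-hard. The same holds for shortest paths of a vehicle that cannot turn right. For these vehicles and large $n$, $14n+2$ obstacles can force $2^n$ different optimal routes as the final heading alone is varied. Moreover, one circular obstacle, with radius depending on $\mu_R$, can force a number of segments that grows at least linearly with $\mu_R$.

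## I. Introduction

Planners for fixed-wing aircraft and car-like robots commonly assemble their routes from paths that are optimal in the absence of obstacles. Dubins [1] proved that a shortest planar path of bounded curvature has at most three segments, each a left turn ($L$), a right turn ($R$), or a straight line ($S$). Unequal turning radii were treated in [2]. The weighted problem of [3] adds penalties $\mu_L$ and $\mu_R$ per radian of left (sinistral) and right (dextral) turning, one motivation being a vehicle whose steering is damaged on one side. Its optimal paths were shown to belong to 21 types of at most five segments.

Among polygonal obstacles, even the unweighted problem is NP-hard [4], [5]. The moderate obstacles of Agarwal, Raghavan, and Tamaki [6] exclude sharp corners: they are disjoint, convex, and no more curved than the vehicle's tightest turn. For such obstacles, bounded by segments and unit arcs, Boissonnat and Lazard [7] gave an exact polynomial-time algorithm. Paths that turn only one way and do not cross themselves can also be found in polynomial time in a simple polygon [8]. Imposing separate bounds on the length and total turning of a polygonal path among polygonal obstacles is NP-hard [9], but that result does not concern a weighted sum. These works leave the possibility that the list of [3] leads to an efficient planner among moderate obstacles.

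In this study, that possibility is ruled out, unless P = NP, for a vehicle with unit radii, $\mu_L=0$, and a sufficiently large constant $\mu_R$. The vehicle does not depend on the instance. It prefers a left loop to a small right turn, and the straight segment between two loops can pivot in a narrow gap like a lever. A chain of such levers carries a small heading deviation over arbitrarily long distances, and this deviation is used to store a partial sum.

The idea of storing combinatorial choices in the geometry of a path is due to Canny and Reif [10], and was applied to bounded curvature in [4], [5]. The closest constructions are those of [11], [12], where partial sums are projected through slits between prescribed lines on which a path bends. Here, the obstacles must be smooth, convex, and disjoint, and the vehicle may turn anywhere. The main task is therefore a cost estimate that holds for every admissible control. The hardness obtained is weak, since the construction uses exponentially large distances and exponentially narrow gaps.

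Section II states the problem. Section III constructs the obstacles and characterizes the near-optimal paths among them. Section IV gives two unconditional lower bounds on candidate lists, and Section V concludes.

## II. Problem Formulation

The plane is identified with $\mathbb C$, its inner product is written $\langle\cdot,\cdot\rangle$, and $a^-=\max(-a,0)$. For $r_L=r_R=1$, $\mu_L=0$, and $\mu_R=\mu$, the model of [3] becomes

$$\dot z=e^{i\alpha},\qquad \dot\alpha=u\in[-1,1],\qquad J=t_f+\mu\Theta,\qquad \Theta=\int_0^{t_f}u^-\,dt. \tag{1}$$

The final time is free. The initial and final configurations are given, with headings taken modulo $2\pi$. The value $\mu=\infty$ denotes the vehicle with $u\ge0$ and $J=t_f$.

An obstacle is the set of points at distance less than 1 from its *core*, which is a compact convex polygon, a segment, or a point. The obstacles are called *moderate* if their cores are pairwise more than 2 apart. A path is *feasible* if it avoids them. If a feasible path exists, so does an optimal one, by the Arzelà-Ascoli theorem and the lower semicontinuity of $\Theta$.

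The decision problem asks whether a feasible path with $J\le J_{\max}$ exists. The vertices of the cores, the end positions, the end unit vectors $e^{i\alpha}$, and $J_{\max}$ are rational and written in binary.

Let $c=z+ie^{i\alpha}$ be the center of the left turning circle. From (1),

$$\dot c=(1-u)e^{i\alpha},\qquad J=\operatorname{length}(c)+\alpha(t_f)-\alpha(0)+\mu\Theta, \tag{2}$$

where $\alpha$ is continuous and real-valued. Thus, $c$ moves only in the direction of the heading, and it rests during an $L$ segment. If $c$ follows a polygon with a right corner of angle $\psi$, the vehicle can take that corner by a left loop of angle $2\pi-\psi$.

## III. Characterization of the Optimal Paths

The Subset Sum problem is NP-complete [13]. Given positive integers $K_1,\dots,K_n$ and an integer $0\le K\le\sum_jK_j$, it asks whether $\sum_{j\in I}K_j=K$ for some set $I$. An obstacle field will be associated with each instance.

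Let $N$ be a large integer, and set

$$\phi=4\arctan N^{-2},\qquad d=N^3,\qquad D_j=N^{j+3},\qquad M=30N,\qquad \mu_0=N^5.$$

The symbols $O,o,\Omega,\sim$ refer to $N\to\infty$ and are uniform in $j$ and in the instance. The integer $N$ is fixed once, large enough for the estimates below. Next, set

$$Z=2^{n^2}\sum_jK_j,\qquad \varepsilon=Z^{-n},\qquad w=\varepsilon^6.$$

The symbol $O^*(x)$ denotes a quantity bounded in absolute value by $Z^{O_N(1)}|x|$, where the exponent depends only on $N$. Since instances with bounded $n$ are easy, $n$ is assumed large. Then every quantity $O^*(\varepsilon)$ is smaller than any constant that is needed.

### A. Routes

A *bend* is a polygon $(P,V,Q)$ with $V=P+\ell T$ and $Q=V+\ell'T'$, where $|T|=1$, $T'=Te^{-i\psi}$, and $\psi\in\{\phi,2\phi\}$. It is the intended path of $c$. Put

$$\tau=\tan(\psi/2),\qquad \Lambda=\ell+\ell'+2\pi-\psi.$$

Each bend is given a unit vector $\nu$, a real offset $h$, and positive numbers $f,g,F$ such that

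$$(f-\tau)\,iT+(g-\tau)\,iT'=F\nu. \tag{3}$$

Its *stop* is the point $W=V+(2+w-h)\nu$. For any vector $v$, write $a=\langle v,iT\rangle$ and $b=\langle v,iT'\rangle$. Since $T-T'=\tau(iT+iT')$, equation (3) gives

$$\langle v,T-T'\rangle=\tau(a+b)=fa+gb-F\langle v,\nu\rangle. \tag{4}$$

For heading deviations $x$ at $P$ and $y$ at $Q$, define the *reference cost* and the *defect* by

$$\Gamma(x,y)=\Lambda+f\ell x-g\ell'y+Fh,\qquad \Delta(x,y)=(f-\tau)\ell x-(g-\tau)\ell'y+Fh.$$

Let $B_0=0$ and $T_j=e^{-4ij\phi}$. Two kinds of pieces are placed alternately.

**Relay $j$, for $0\le j\le n$.** This is one bend from $B_j$ to a point $A_{j+1}$, with $T=T_j$, $\psi=\phi$, $\ell'=D_{j+1}$, $h=0$, and

$$\nu=\tfrac{-3+4i}{5}\,T,\qquad g=\frac M{\ell'},\qquad f=\tau+(\tau-g)\left(\cos\phi+\tfrac43\sin\phi\right),$$

$$F=\tfrac53(\tau-g)\sin\phi,\qquad \ell=\frac Mf.$$

Equation (3) follows from $iT'=iT\cos\phi+T\sin\phi$. Here, $g=o(\tau)$ and $\ell\sim7.5d$. The defect vanishes exactly when $y=\kappa_jx$, where

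$$\kappa_j=\frac{M-\tau\ell}{M-\tau D_{j+1}},\qquad D_{j+1}^{-1}\le|\kappa_j|\le1.$$

**Fork $j$, for $1\le j\le n$.** Put $U=T_je^{3i\phi}$, $C=A_j+3dU$, and $B_j=C+8dT_j$. The fork has two branches $(A_j,V_1,V_2,B_j)$:

- Branch 0 has $V_1=C-dU$ and $V_2=C+2d\cos\phi\,T_j$.
- Branch 1 has $V_1=C-2d\cos\phi\,U$ and $V_2=C+dT_j$.

The middle legs have directions $T_je^{i\phi}$ and $T_je^{2i\phi}$, respectively, and both have length $d(1+2\cos2\phi)$. Hence, the branches have equal length.

On branch $s$, let $\ell_A=|V_1-A_j|$ and $\ell_B=|B_j-V_2|$. Let $H_j^s$ divide the middle leg into consecutive parts $\lambda\ell_A$ and $\lambda\ell_B$, so that $\lambda\sim3/8$. The branch consists of the bends $(A_j,V_1,H_j^s)$ and $(H_j^s,V_2,B_j)$. Set $f=g=M/\ell_A$ in the first and $f=g=M/\ell_B$ in the second. In both, set

$$\nu=iTe^{-i\psi/2},\qquad F=2(f-\tau)\cos(\psi/2),$$

which gives (3). Let $m_A=\tau\ell_A$ in the first bend and $m_B=\tau\ell_B$ in the second. Table I shows that $m_A,m_B<M$, so $F>0$.

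Near fork $j$ and relay $j$, "horizontal" and "vertical" mean along $T_j$ and $iT_j$.

**Table I.** Limits as $N\to\infty$. The origin is $C$, the horizontal unit is $d$, and the vertical unit is $d\phi\sim4N$. In these units, $A_j\to(-3,-9)$ and $B_j=(8,0)$.

| Branch | $V_1$ | $H_j^s$ | $V_2$ | Angles $\psi$ | $m_A/N$ | $m_B/N$ |
|---|---|---|---|---|---|---|
| 0 | $(-1,-3)$ | $(-\frac14,-\frac94)$ | $(2,0)$ | $2\phi,\ \phi$ | 8 | 12 |
| 1 | $(-2,-6)$ | $(-\frac{13}8,-\frac{21}4)$ | $(1,0)$ | $\phi,\ 2\phi$ | 2 | 28 |

On branch 0, both offsets $h$ are zero. On branch 1, set $Fh=\eta_j$ in the first bend and $Fh=-\eta_j$ in the second, where

$$\eta_j\left(\frac1{M-m_A}-\frac1{M-m_B}\right)=\frac{\varepsilon^4K_j}{\kappa_j\kappa_{j+1}\cdots\kappa_n}. \tag{5}$$

The bracket is nonzero by Table I. In every bend,

$$\ell=O(d),\qquad f\le\tfrac12,\qquad f\ell,\ g\ell'\le M,\qquad h=O^*(\varepsilon^4),$$

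and $\ell'$, $1/f$, $1/g$, $1/F$ are $O^*(1)$.

For $I\subseteq\{1,\dots,n\}$, *route $I$* uses branch 1 exactly in the forks $j\in I$. It has $3n+1$ bends.

**Lemma 1.** *Assign deviations $x_0=0,x_1,\dots,x_{3n+1}$ to the successive ends of the bends of route $I$. There is a number $\Lambda_0$, independent of $I$ and of the deviations, such that*

$$\sum\Gamma=\Lambda_0-Mx_{3n+1},\qquad x_{3n+1}=\varepsilon^4\sum_{j\in I}K_j+O^*(\max|\Delta|).$$

*If all defects vanish, then every $x_k$ is $O^*(\varepsilon^4)$.*

*Proof.* The branches of a fork have equal lengths and equal total angles, so $\Lambda_0=\sum\Lambda$ does not depend on $I$. The products $f\ell$ and $g\ell'$ equal $M$ at each $A_j$ and $B_j$, and $\lambda M$ at $H_j^s$. The linear terms therefore telescope. The terms $Fh$ cancel on each branch.

If the deviations at $A_j,H_j^s,B_j$ are $x,y,x'$, the two defects of the branch are

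$$(M-m_A)(x-\lambda y)+s\eta_j,\qquad (M-m_B)(\lambda y-x')-s\eta_j.$$

When they vanish, (5) gives $x'=x+s\varepsilon^4K_j/(\kappa_j\cdots\kappa_n)$. The remaining relays multiply this increment by $\kappa_j\cdots\kappa_n$. Finally, in each bend, a change in the entry deviation changes the exit deviation by at most three times as much, and a defect changes it by at most $|\Delta|$. Since $3^{3n+1}=O^*(1)$, the estimates follow. ∎

### B. Obstacles

Let $G$ be one of the points $A_j,B_j,H_j^s$, and let $T$ be the direction of the route there. The *gate* $G$ is the segment from the *left post* $G+iwT$ to the *right post* $G-i(2+w)T$. Its midpoint $G-iT$ is its *mouth*.

*Stage $j$*, for $1\le j\le n$, has the following 14 cores. All vertical segments in the walls have length $2D_j$.

1. **Wall $A_j$:** vertical segments running up from the left post and down from the right post of $A_j$.
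2. **Wall $H_j$:** vertical segments running up from the left post of $H_j^0$ and down from the right post of $H_j^1$, and the segment joining the right post of $H_j^0$ to the left post of $H_j^1$.
3. **Wall $B_j$:** a vertical segment running down from the right post of $B_j$, and a trapezoid called the *block*. Its vertices are the left post of $B_j$, the stop of relay $j$, and the two points above these at height $2D_j$ over $B_j$.
4. **Stops:** the stops of the four bends of fork $j$.
5. **Screens:** the three segments with endpoints $4^{-k}D_j\,i^k(1\pm2i)T_j$, for $k=1,2,3$.

Stage 0 consists of wall $B_0$ alone. The total number of obstacles is $14n+2$.

The vehicle starts at the mouth of $B_0$ with direction $T_0$. It ends at the mouth of $A_{n+1}$ with a heading that exceeds the direction of the route by $x_f$, where

$$x_f=2\arctan(\varepsilon^4K/2)=\varepsilon^4K+O^*(\varepsilon^{12}).$$

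Define $J^*=\Lambda_0-Mx_f$.

For $1\le j\le n$, the part of a route preceding the long leg into $A_j$ has length $O(D_{j-1})$. Consequently,

$$\text{fork } j \text{ and the vertex of relay } j \text{ lie within } o(D_j) \text{ of } D_jT_j. \tag{6}$$

**Lemma 2.** *The obstacles are moderate. Moreover, a maximal straight leg of a route is at distance $\Omega(N)$ from every core, except the two cores at its own gate and the cores containing stops whose vertices $V$ lie on that leg.*

*Proof.* By (6), the cores of stage $j\ge1$ lie in $D_j/64\le|z|\le3D_j$. Those of stage 0 lie in $|z|\le8d$. Thus, different stages are far apart. The three screens and the remaining cores of stage $j$ occupy four annuli separated by $\Omega(D_j)$. Within $|z|\le4D_j$, each route stays within $o(D_j)$ of the ray from 0 along $T_j$, so it is far from the screens.

The other cores of the stage and the nearby legs converge to a fixed picture in the coordinates of Table I. Objects with disjoint limits are $\Omega(N)$ apart. The walls $A_j$ and $B_j$ lie at abscissa $-3$ and over $[8,15.5]$, respectively. The middle legs cross at $(0,-2)$. The middle core of wall $H_j$ joins interior points of two sides of the triangle with vertices $(-2,-6)$, $(-1,-3)$, $(0,-2)$. Its upper vertical core misses branch 1, and its lower vertical core misses branch 0. The four fork stops converge to the four distinct vertices in Table I. This proves the assertion about legs, and separates all pairs of cores that do not share a gate.

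Two cores sharing a gate lie on opposite sides of the line through its mouth in direction $T$, each at distance at least $1+w$ from it. They are therefore more than 2 apart. ∎

### C. Paths for a solvable instance

**Lemma 3.** *If $\sum_{j\in I}K_j=K$, there is a feasible path with no right turns and with cost $J^*+O^*(\varepsilon^8)$.*

*Proof.* Choose deviations along route $I$ so that all defects vanish. By Lemma 1, the last deviation is $\varepsilon^4K$. Replace it by $x_f$, which leaves a defect $O^*(\varepsilon^{12})$.

Consider a bend with deviations $x,y$. When the vehicle is at the two mouths with these deviations, its left centers are

$$c_0=P-xT+O(x^2),\qquad c_1=Q-yT'+O(y^2).$$

Let $V+v$ be the intersection of the line through $c_0$ in direction $Te^{ix}$ with the line through $c_1$ in direction $T'e^{iy}$. Then $v=O^*(\varepsilon^4)$. Take the $SLS$ path whose loop is centered at $V+v$ and has angle $2\pi-\psi+y-x$.

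Up to errors $O^*(\varepsilon^8)$, one has $a=\ell x$ and $b=-\ell'y$, and the straight lengths are $\ell+x+\langle v,T\rangle$ and $\ell'-y-\langle v,T'\rangle$. Equations (3) and (4) then give

$$\langle v,\nu\rangle=-h+O^*(\varepsilon^8),\qquad J=\Gamma(x,y)+O^*(\varepsilon^8).$$

By Lemma 1, the concatenation of these paths has the stated cost.

The path stays within distance 2 of the route, so only the exceptions in Lemma 2 need checking.

- A line through a mouth with deviation $x=O^*(\varepsilon^4)$ passes the posts at distance $(1+w)\cos x\ge1$. The other vertices of each of the two cores are farther away on the same side.
- A straight piece that passes a fork stop does so at distance $3-o(1)$.
- The core containing a stop $W$ lies in the half-plane $\langle z-W,\nu\rangle\ge0$. This includes the block. The corresponding loop avoids the obstacle because $\langle W-V-v,\nu\rangle=2+w+O^*(\varepsilon^8)\ge2$.
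- The long straight piece of a relay starts $6/5-o(1)$ to the right of the block and moves to the right.

Hence, the path is feasible. ∎

### D. Paths between two gates

Since $J$ is nondecreasing in $\mu$, lower bounds need only be proved for $\mu=\mu_0$. This value is used in the proofs of this subsection and the next.

A path *crosses* a gate at time $t$ with deviation $x$ if $z(t)$ is within $w$ of the mouth and $e^{i\alpha(t)}=Te^{ix}$ with $|x|\le4\varepsilon^3$. The following lemma makes no assumption on the form of the control.

**Lemma 4.** *Let $(P,V,Q)$ be a bend. Suppose that a feasible path of cost $J$ starts by crossing $P$ with deviation $x$ and ends by crossing $Q$ with deviation $y$. Put $E=J-\Gamma(x,y)$. Then $E\ge-O^*(\varepsilon^6)$. If $E\le2\varepsilon^5$, then also $\Delta(x,y)=O^*(\varepsilon^5)$.*

*Proof.* It may be assumed that $E\le2\varepsilon^5$, so that $J\le\Lambda+O^*(\varepsilon^3)$. The initial and final left centers are

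$$c_0=P-xT+O(\varepsilon^6),\qquad c_1=Q-yT'+O(\varepsilon^6).$$

*Step 1: The path makes one loop.* Since $\ell\psi^2=O(1/N)$,

$$|Q-P|\ge\ell'+\ell\cos\psi=\ell+\ell'-o(1).$$

Both $z$ and $c$ therefore travel at least $\ell+\ell'-o(1)$. It follows that $\mu\Theta\le7$, so $\Theta\le7N^{-5}=o(\phi)$. The net heading change is $2\pi k-\psi+y-x$ for an integer $k$. It is at least $-\Theta$, which gives $k\ge1$, and (2) gives $k\le1$.

Measure the heading from $T$ and call it $\theta$. It runs from $x$ to $2\pi-\psi+y$.

*Step 2: A lower bound on the cost.* Let $\theta^*=\pi-\psi/2$ in a fork, and $\theta^*=\pi+\arctan(3/4)$ in a relay. Let $t^*$ be the first time at which $\theta=\theta^*$, and write $c^*=c(t^*)=V+v$. In both cases,

$$z(t^*)=V+v+\nu.$$

With $a,b$ as in (4), define

$$p=\langle c^*-c_0,T\rangle=\ell+x+\langle v,T\rangle+O(\varepsilon^6),$$

$$p'=\langle c_1-c^*,T'\rangle=\ell'-y-\langle v,T'\rangle+O(\varepsilon^6),$$

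and

$$\begin{aligned}
\sigma_1&=\langle c^*-c_0,\,iTe^{i(x-\Theta)}\rangle=a\cos(x-\Theta)-p\sin(x-\Theta)+O(\varepsilon^6),\\
\sigma_2&=\langle c^*-c_1,\,iT'e^{i(y+\Theta)}\rangle=b\cos(y+\Theta)+p'\sin(y+\Theta)+O(\varepsilon^6).
\end{aligned} \tag{7}$$

The length of $c$ up to $t^*$ is $p+\omega$, where

$$\omega=\int_0^{t^*}(1-u)(1-\cos\theta)\,dt\ \ge\ p^-.$$

Before $t^*$, one has $x-\Theta\le\theta\le\theta^*$. In this range, $\sin(\theta-x+\Theta)$ is negative only where $\cos\theta<0$. Since $\sigma_1=\int_0^{t^*}(1-u)\sin(\theta-x+\Theta)\,dt$, it follows that $\sigma_1^-\le\omega$.

After $t^*$, one has $\theta^*-\Theta\le\theta\le2\pi-\psi+y+\Theta$. Hence, $\theta+\psi-y-\Theta\in[\pi,2\pi]$, and integrating (2) gives $\sigma_2\ge0$.

Both $|p|$ and $|p'|$ are at most the length of $c$, which is $O^*(1)$. Thus, (7) yields

$$a^-\le2\omega+2|p|\Theta+O^*(\varepsilon^3),\qquad b^-\le2|p'|\Theta+O^*(\varepsilon^3). \tag{8}$$

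The length of $c$ is at least $p+\omega+p'$. By (2) and (4),

$$J\ge\Lambda+\tau(a+b)+\omega+\mu\Theta-O(\varepsilon^6). \tag{9}$$

In particular,

$$\tau(a+b)+\omega+\mu\Theta\le O^*(\varepsilon^3). \tag{10}$$

*Step 3: Both $v$ and $\Theta$ are $O^*(\varepsilon^3)$.* In a fork, $|p|,|p'|=O(d)$. Equations (8) and (10) give

$$\tau(|a|+|b|)+(1-4\tau)\omega+(\mu-O(N))\Theta\le O^*(\varepsilon^3).$$

This proves the claim, because $|v|\le(|a|+|b|)/\sin\psi$.

In a relay, $\ell'$ is too large for this argument, and the block is used instead. Put $q=\langle v,T\rangle=p-\ell+O(\varepsilon^3)$, so that $\tau(a+b)=(\tau q+a)\sin\phi$. From (8), $p\ge|p|-2\omega$, and $2\Theta\le\tau/2$,

$$\tau q+a\ge\tfrac12\tau|p|-\tau\ell-3\omega-O^*(\varepsilon^3).$$

Since $\tau\ell\sin\phi=O(1/N)$, equation (10) gives $\omega=O(1/N)$ and $|p|=O(d)$. Then (8) and (10) give $-o(1)\le a\le O(N)$.

Take $P$ as the origin and $T$ as the horizontal direction. Then

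$$z(t^*)=\left(\ell+q-\tfrac35,\ a+\tfrac45\right),$$

and its abscissa is at least $-3/5-o(1)$ because $p\ge-\omega$. The block covers the abscissae from 0 to $\ell-6/5-3w/5$. Its lower edge rises from height $w$ to $8/5+4w/5$, and its top is at height at least $2N^3$.

If $q\le-3/5$, then $z(t^*)$ is within $4/5+o(1)$ of the block, contrary to feasibility. If $-3/5<q<0$, its distance to the right edge of the block gives

$$1\le\sqrt{\left(q+\tfrac35\right)^2+\tfrac{16}{25}}+a^-+w\le1+\frac q3+a^-+w,$$

where the second inequality uses convexity in $q$ on $[-3/5,0]$. Therefore, $q^-\le3a^-+3w$ in all cases. Substituting this bound and (8) into (10),

$$(\tau|q|+|a|)\sin\phi+(1-O(\phi))\omega+(\mu-O(N))\Theta\le O^*(\varepsilon^3).$$

This proves the claim for a relay.

*Step 4: Linearization.* By Step 3, $p-\ell$ and $p'-\ell'$ are $O^*(\varepsilon^3)$. Equation (7) becomes

$$a=\sigma_1+\ell(x-\Theta)+O^*(\varepsilon^6),\qquad b=\sigma_2-\ell'(y+\Theta)+O^*(\varepsilon^6). \tag{11}$$

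Put $\sigma_3=-h-\langle v,\nu\rangle$ and $\tilde v=v+(h-w)\nu$. Feasibility requires $|z(t^*)-W|=|\tilde v-\nu|\ge1$, that is, $2\langle\tilde v,\nu\rangle\le|\tilde v|^2$. Hence, $\sigma_3\ge-O^*(\varepsilon^6)$.

Substituting (4) and (11) into (9),

$$\begin{aligned}
E&\ge f\sigma_1+\omega+g\sigma_2+F\sigma_3+(\mu-f\ell-g\ell')\Theta-O^*(\varepsilon^6)\\
&\ge f|\sigma_1|+g|\sigma_2|+F|\sigma_3|+\Theta-O^*(\varepsilon^6).
\end{aligned}$$

The second line uses $\omega\ge\sigma_1^-$, $f\le1/2$, and $\mu\ge2M+1$. This proves the first assertion, and shows that $\sigma_1,\sigma_2,\sigma_3,\Theta$ are $O^*(\varepsilon^5)$. Finally, (3) and (11) give

$$\Delta=-(f-\tau)(\sigma_1-\ell\Theta)-(g-\tau)(\sigma_2-\ell'\Theta)-F\sigma_3+O^*(\varepsilon^6)=O^*(\varepsilon^5).\qquad∎$$

### E. Paths of near-optimal cost

It remains to exclude paths that go around the walls. For $1\le j\le n$, *window $j$* of a feasible path is its part between the first times at which $|z|=D_j/100$ and $|z|=4D_j$. The windows are disjoint and occur in order. Stage $j$ is called *direct* if its window has length at most $(3.99+10^{-6})D_j$.

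**Lemma 5.** *If stage $j$ is direct, its window crosses $A_j$, one of $H_j^0,H_j^1$, and $B_j$, in this order. The middle crossing can be taken at the first time the path meets either of the two middle gates.*

*Proof.* Join the origin to the start of the window by a segment. The resulting curve has length at most $(4+10^{-6})D_j$, and its ends are $4D_j$ apart. It lies in an ellipse with these ends as foci, and hence within $0.002D_j$ of the segment joining them.

For some $k\in\{0,1,2,3\}$, that segment lies in the cone $|Y|\le X$, where the $X$-axis points along $i^kT_j$. Therefore, the window satisfies

$$|Y|\le X+0.003D_j,$$

and it runs from $X\le D_j/100$ to $X\ge2D_j$. If $k\ne0$, it meets the line $X=4^{-k}D_j$ at a point with $|Y|<2X$. This point is on a screen, so $k=0$.

For each wall, add its gates and prolong it vertically to infinity, using the left edge in place of the block. The result is a graph over the vertical axis, which separates the plane into a left and a right side. The three graphs lie in disjoint vertical strips at $X=D_j+o(D_j)$, in the order $A_j,H_j,B_j$. The window first meets them in that order, at points with $|Y|\le1.1D_j$. Such a point is on neither a prolongation nor an obstacle. It is therefore on a gate, within $w$ of the mouth. No gate of stage $j$ can be met before the window begins.

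Let $t$ be one of these times. Use new coordinates centered at the mouth, in which the posts are $(0,\pm(1+w))$, and let $x$ be the heading at $t$ in these coordinates. At time $t-\sqrt w$, one has $|X|\le\sqrt w$ and $|Y|<1$. Avoiding the obstacles then forces $|Y|\le w+X^2\le2w$. Since $|\ddot z|\le1$,

$$\sqrt w\,|\sin x|\le2w+w+w/2.$$

The vehicle arrives from the left, so $x$ is near 0 rather than $\pi$. Hence, $|x|\le4\sqrt w=4\varepsilon^3$. ∎

**Lemma 6.** *Let $\mu\ge\mu_0$. If a feasible path has cost at most $J^*+\varepsilon^5$, then all stages are direct. Moreover, the set $I$ of indices for which the path meets gate $H_j^1$ first among the two middle gates satisfies $\sum_{j\in I}K_j=K$.*

*Proof.* The ends of the path are crossings of $B_0$ and $A_{n+1}$. Cut the path also at the crossings that Lemma 5 provides in the direct stages. A piece joining the ends of one bend costs at least $\Lambda-O^*(\varepsilon^3)$ by Lemma 4.

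Any other piece runs from $B_k$ to $A_j$ with $j\ge k+2$, and contains the window of stage $j-1$, which is not direct. By (6), $|B_k|=o(D_{j-1})$. Projection onto the long leg into $A_j$ gives

$$|A_j|\ge D_j+D_{j-1}-o(D_{j-1}).$$

Adding the excess length of that window to the increase in $|z|$ shows that the piece has length at least

$$D_j+\left(1+10^{-6}-o(1)\right)D_{j-1}.$$

The sum of $\Lambda$ over the bends it replaces is $D_j+(1+o(1))D_{j-1}$. Thus, the piece exceeds that sum by at least 1. The whole path would then cost at least $\Lambda_0+1-O^*(\varepsilon^3)>J^*+\varepsilon^5$. Hence, all stages are direct.

The pieces now correspond to the bends of route $I$. By Lemma 1, their excesses $E$ sum to $J-J^*\le\varepsilon^5$. Each is at least $-O^*(\varepsilon^6)$, so each is at most $2\varepsilon^5$. By Lemma 4, every defect is $O^*(\varepsilon^5)$. Lemma 1 then gives

$$K=\sum_{j\in I}K_j+O^*(\varepsilon).$$

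Since $K$ and the sum are integers, they are equal. ∎

**Theorem 7.** *There is an absolute constant $\mu_0$ such that the following holds. Fix $r_L=r_R=1$, $\mu_L=0$, and any $\mu_R\in[\mu_0,\infty]$. With rational input written in binary, it is NP-hard to decide whether a feasible path of cost at most $J_{\max}$ exists among moderate obstacles. This remains true when every core has at most four vertices.*

*Proof.* The vector $e^{i\phi/2}=(1+iN^{-2})/(1-iN^{-2})$ has rational coordinates, as does $e^{ix_f}$. Hence, all cores and both end configurations are rational. They have polynomial bit length and are computable in polynomial time. The obstacles are moderate by Lemma 2.

The number $J^*$ is a computable rational plus $2\pi(3n+1)-(4n+1)\phi-Mx_f$. A rational $J_{\max}$ within $\varepsilon^5/4$ of $J^*+\varepsilon^5/2$ can therefore be found in polynomial time. By Lemmas 3 and 6, a feasible path of cost at most $J_{\max}$ exists exactly when the Subset Sum instance is solvable. ∎

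**Remark.** The two answers are separated by a cost gap of at least $\varepsilon^5/2$, and $\log(1/\varepsilon)$ is polynomial in the input size. Thus, computing the optimal cost to polynomially many bits is already NP-hard. The hardness does not come from exact comparison of transcendental numbers.

## IV. Results

Two lower bounds that need no complexity assumption are now given, again for unit radii and $\mu_L=0$. The first concerns the number of candidates. In the obstacle field of Section III, the *itinerary* of a path records, for each $j$, which of the gates $H_j^0,H_j^1$ it meets first.

**Corollary 8.** *Let $\mu_R\ge\mu_0$. For every sufficiently large $n$, there are $14n+2$ moderate obstacles, an initial configuration, and a final position with the following property. For each of the $2^n$ itineraries, there is a final heading for which optimal paths exist and all of them have that itinerary.*

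*Proof.* Take $K_j=2^{j-1}$. The target $K$ affects only the final heading. Each $K\in\{0,\dots,2^n-1\}$ is the sum of exactly one subset, and Lemmas 3 and 6 force the corresponding itinerary. ∎

Hence, a list that specifies the gaps traversed and is valid for all final headings needs exponentially many entries. The second bound shows that a single disk already removes any bound on the number of segments that is independent of the penalties.

**Proposition 9.** *Let $m\ge11$ be an integer and $\mu_R\ge100m$. Let the only obstacle be the disk $|z|<\rho$, where $\rho=m^3-1$. Let the initial and final configurations be $(z,\alpha)=(i\rho,0)$ and $(i\rho e^{-i},-1)$. Then no optimal path consists of fewer than $m/11$ pieces, each an $L$, $R$, or $S$ segment or an arc of the boundary.*

*Proof.* Let $c$ follow a polygon with $m$ equal corners circumscribed about a one-radian arc of the circle of radius $\rho+1$, with a left loop at each corner. The resulting path is feasible. By (2), its cost is

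$$2m^4\tan\frac1{2m}+2\pi m-1\le\rho+7m.$$

Suppose that an optimal path has $s<m/11$ pieces, which sweep signed clockwise polar angles $\vartheta_1,\dots,\vartheta_s$. Piece $k$ has length at least $\rho|\vartheta_k|$. Since the total length is less than $2\rho$, one has $\sum\vartheta_k=1$. The length is then at least $\rho$, so $\Theta\le0.07$.

Clockwise boundary arcs turn right, so together they sweep at most $0.07$. Each unit arc sweeps at most $3/\rho$, and these contribute less than $0.03$. The straight pieces therefore sweep at least $0.9$.

A straight segment outside the disk that subtends an angle $\vartheta\ge0$ has length at least $2\rho\tan(\vartheta/2)$. This follows from convexity of the tangent if the foot of the perpendicular from the origin lies on the segment; otherwise, the length is at least $\rho\tan\vartheta$. Since $2\tan(\vartheta/2)\ge\vartheta+\vartheta^3/12$, the path has length at least

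$$\rho+\frac{(0.9)^3\rho}{12s^2}>\rho+7m,$$

which is a contradiction. ∎

Without penalties, the optimal path in this example is a single boundary arc.

## V. Conclusion

The candidate list for the weighted Markov-Dubins problem cannot be extended to a polynomial-time exact planner among moderate obstacles for all penalties, unless P = NP. Weak NP-hardness was proved for unit turning radii, $\mu_L=0$, and each fixed $\mu_R\ge\mu_0$, including a vehicle that cannot turn right. For the same vehicles, exponentially many itineraries can be necessary. A single disk can also force $\Omega(\mu_R)$ segments.

The constant $\mu_0$ is very large and has not been optimized. The complexity for equal or small penalties is not settled here, and approximation schemes are not excluded.
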